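# Quasiconvexity has no finite-dimensional lift: the maximum condition for Dieudonné-Rashevsky type problems beyond polyconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a polyconvex integrand, the maximum condition of Pontryagin's principle can be written with finitely many multipliers, one for each minor of the $(n,m)$-Jacobian. We show that no finite-dimensional family of functions can replace the minors for quasiconvex integrands when $n,m\ge2$. This concerns maximum conditions that extend over the whole control set and, as the minors do, certify the optimality of a constant control. For integrands with bounded second derivatives, accuracy $\varepsilon$ requires between $c\,\varepsilon^{-\kappa/2}$ and $C\varepsilon^{-nm/2}$ multipliers, where $\kappa=1+(n-3)^+(m-3)^+$. For $n,m\ge3$, no o-minimally definable family of quasiconvex functions generates all of them, even by sums, integrals, suprema and limits.

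## 1. Introduction.

We study the maximum condition for the multidimensional control problem

$$F(x,u)=\int_\Omega f(s,x(s),u(s))\,ds\longrightarrow\inf!\,;\qquad x\in W^{1,\infty}_0(\Omega,\mathbb R^n);\tag{1.1}$$

$$Jx(s)=u(s)\in K\subset\mathbb R^{nm}\quad\text{for almost all } s\in\Omega,\tag{1.2}$$

where $n,m\ge2$, $\Omega\subset\mathbb R^m$, and $K$ is a convex body. For polyconvex integrands, [Wagner 13] formulates Pontryagin's principle by means of a lift. The minors of $u$ become additional controls, the integrand becomes convex, and every minor receives a multiplier. That paper asks whether the principle and its proof extend to generalized convexity notions.

The decisive notion is quasiconvexity, which governs lower semicontinuity and relaxation. Minors alone cannot handle it.$^{01)}$ One might nevertheless hope to add finitely many further functions, or at least an explicit family of them. The same hope underlies the translation method and the search for a usable class of test functions for gradient Young measures.$^{02)}$

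We show that this fails already for integrands $f(v)$ and the minimizer $x^*=0$. Call a function $\psi$ a *multiplier* if $x^*=0$ minimizes $\int_\Omega\psi(Jx)\,ds$, and consider the condition that $\psi-f$ attain its maximum over $K$ at $v=0$. Put $\kappa=1+(n-3)^+(m-3)^+$.

1. For $n,m\ge2$, a quasiconvex integrand can force the multiplier to coincide, up to a constant, with an arbitrarily prescribed $C^2$-function of $\kappa$ variables (Theorem 4.2.).
2. For $n,m\ge2$ and quasiconvex integrands with $|\nabla^2f|\le1$, the dimension needed to satisfy the condition up to $\varepsilon$ lies between $c\,\varepsilon^{-\kappa/2}$ and $C\varepsilon^{-nm/2}$. The ratio of the exponents tends to one as $n,m\to\infty$. For polynomial multipliers of degree $k$, the error has the exact order $k^{-2}$ (Theorem 4.3.).
3. For $n,m\ge3$, take any family of quasiconvex functions that is definable in an o-minimal structure. Some probability measure satisfies Jensen's inequality for this family and for all polyconvex functions, but is not a gradient Young measure (Theorem 4.4.). Hence superpositions of such functions do not suffice either.

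Weaker necessary conditions, such as maximization along rank-one directions only,$^{03)}$ are not excluded. The proofs do not use the theorems of [Wagner 13].

The closest earlier obstruction is Kristensen's theorem that quasiconvexity admits no local characterization for $n\ge3$, $m\ge2$.$^{04)}$ It does not rule out a lift, which is a nonlocal description. Our obstruction comes from laminates and is therefore independent of the difference between rank-one convexity and quasiconvexity.

The analytical tool is an exact form of the theorem of Müller and Lee/Müller/Müller on diagonal matrices.$^{05)}$ A separately convex function with bounded second derivatives becomes quasiconvex when a quadratic penalty on the off-diagonal entries is added (Theorem 3.3.).

Section 2 introduces multipliers and the size of a family of multipliers. Section 3 constructs the integrands. Section 4 states the main theorems, first for $n=m=2$, and proves them. Section 5 gives an example from elastic image registration.

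**Notations.** The symbol $|\cdot|$ denotes the Euclidean norm, and the operator norm for Hessians. Positive constants $c,C$ depend only on $n,m,K$ and may change from line to line. A continuous $f:\mathbb R^{nm}\to\mathbb R$ is quasiconvex if $\int_{\mathbb T^m}f(v+J\varphi)\,ds\ge f(v)$ for all $v$ and all smooth $\varphi$ on the unit torus $\mathbb T^m$. This is equivalent to the definition with zero boundary values [Dacorogna 08].

> 01) See [Alibert/Dacorogna 92]. A maximum condition with minors, for integrands whose quasiconvex envelope is polyconvex, appears in [Roubíček 95].
> 02) [Kinderlehrer/Pedregal 91] test with all quasiconvex functions. On extremal test functions, see [Šverák 92] and [Guerra 19].
> 03) [Zelikin 16].
> 04) [Kristensen 99].
> 05) [Müller 99], [Lee/Müller/Müller 11]. They prove Jensen's inequality for separately convex functions and gradient Young measures supported on diagonal matrices.

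## 2. Multipliers.

### a) The control problem and the maximum condition.

Throughout, $n,m\ge2$, $\Omega$ is a bounded Lipschitz domain, and $K$ is a convex body with $0\in\operatorname{int}K$. We consider

$$(\mathrm P)\qquad\int_\Omega f(Jx(s))\,ds\longrightarrow\inf!\,;\quad x\in W_0^{1,\infty}(\Omega,\mathbb R^n);\quad Jx(s)\in K\ \text{ a.e.}$$

Let $\mathcal Q$ be the set of quasiconvex $f\in C^2(\mathbb R^{nm})$ with $|\nabla^2f|\le1$. For every $f\in\mathcal Q$, the function $x^*=0$ is a global minimizer of (P).

**Definition 2.1. (Multiplier and defect)** A function $\psi\in C(K)$ is a *multiplier* if $\int_\Omega\psi(Jx)\,ds\ge|\Omega|\,\psi(0)$ for all feasible $x$. The *maximum condition* reads

$$(\mathrm{MP})\qquad f(v)-f(0)-\big(\psi(v)-\psi(0)\big)\ge0\quad\forall\,v\in K.$$

The *defects* of a function $\psi$ and of a family $\Psi$ are

$$\delta(f,\psi)=\sup_{v\in K}\big(\psi(v)-\psi(0)-f(v)+f(0)\big),\qquad \delta(\Psi)=\sup_{f\in\mathcal Q}\ \inf_{\psi\in\Psi}\delta(f,\psi).$$

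Insert $u^*=0$ and $\omega_r=\operatorname{adj}_rv$ into the pointwise condition (4.8) of [Wagner 13]. The result is (MP), with a linear combination of minors as multiplier.

The requirement on $\psi$ says precisely that (MP) implies the optimality of $x^*$ for every continuous $f$. Without it, the function $\nabla f(0)\cdot v-\Lambda|v|^2$ with large $\Lambda$ would satisfy (MP) for every $f\in C^2$, and the condition would be empty.

Replacing $K,f,\psi$ by $\lambda K$, $\lambda^2f(\cdot/\lambda)$, $\lambda^2\psi(\cdot/\lambda)$ preserves $\mathcal Q$ and multiplies defects by $\lambda^2$. We may therefore assume

$$\{|v|\le4\}\subset K\subset\{|v|\le R\}.\tag{2.1}$$

### b) The size of a family.

**Definition 2.2. (VC dimension, tame family)** For a family $\Psi$ of real functions, $\operatorname{vc}(\Psi)$ is the supremum of the cardinalities of those finite sets all of whose subsets are cut out by sets $\{\psi>t\}$ with $\psi\in\Psi$, $t\in\mathbb R$.

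A family $\Psi$ on $K$ is *tame* if, for all $r$ and all $a\in\mathbb R^r$, the functions $(v_1,\dots,v_r)\mapsto\sum_i a_i\psi(v_i)$, $\psi\in\Psi$, form a family of finite VC dimension.

We use three standard facts.

- A subset of an $N$-dimensional linear space of functions has $\operatorname{vc}\le N+1$ [Dudley 78]. It is therefore tame.
- If $\psi(y,v)$ is definable in an o-minimal expansion of the real field, then every subfamily of $\{\psi(y,\cdot)\}_{y\in\mathbb R^N}$ is tame [van den Dries 98, Chapter 5]. This covers all formulas built from arithmetic operations, roots, $\exp$, $\log$, restricted analytic functions, case distinctions, and suprema or infima over finitely many real variables [van den Dries/Macintyre/Marker 94].
- If $\operatorname{vc}(\Psi)\le N$ and $1\le N\le M$, then the sets $\{\psi>t\}$ cut out at most $(eM/N)^N$ subsets of any $M$ points [Sauer 72].

### c) Laminates.

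A *laminate of finite order* with barycenter $0$ arises from $\delta_0$ by finitely many splittings. Each splitting replaces all or part of an atom by two atoms with rank-one difference and the same total mass and barycenter.

**Lemma 2.3.** *Let $\nu$ be a weak limit of such laminates supported in $\operatorname{int}K$. Then $\int\psi\,d\nu\ge\psi(0)$ for every multiplier $\psi$.*

**Proof.** Let $\sum\lambda_j\delta_{v_j}$ be of finite order and let $\varepsilon>0$ be small. By [Müller/Šverák 03, Lemma 3.2], there is $x\in W_0^{1,\infty}$ with $|Jx-v_j|<\varepsilon$ on a set of measure $\lambda_j|\Omega|$ for each $j$. This $x$ is feasible. Let $\varepsilon\to0$, and then pass to the weak limit. ∎

## 3. Construction of quasiconvex integrands.

### a) Block-diagonal integrands.

In this section, integrals extend over $\mathbb T^m$. The field $u=v_0+J\varphi$ is smooth and periodic, so that $\partial_ku_{aj}=\partial_ju_{ak}$. For $f\in C^2$ put

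$$D_f(u)=\int\sum_{k=1}^m\nabla^2f(u)[\partial_ku,\partial_ku].$$

**Lemma 3.1.**$^{06)}$ *If $D_f(u)\ge0$ for all such $u$, then $f$ is quasiconvex.*

**Proof.** The fields $u_t=e^{t\Delta}u$ have the same form and converge uniformly to $v_0$. Moreover, $\frac d{dt}\int f(u_t)=-D_f(u_t)\le0$. ∎

Partition the row indices into sets $I_\alpha$ and the column indices into sets $J_\alpha$, some of which may be empty. Let $v_\alpha$ be the block of $v$ with indices in $I_\alpha\times J_\alpha$. Let $v^\circ$ collect the entries outside all of these blocks.

**Lemma 3.2.** *Let $g\in C^2$ depend on the blocks only, with $|\nabla^2g|\le L$. Denote by $g_{\alpha\alpha}$ its Hessian with respect to $v_\alpha$, evaluated at $u$. Then*

$$D_g(u)\ge\sum_\alpha\sum_{k\in J_\alpha}\int\Big(g_{\alpha\alpha}[\partial_ku_\alpha,\partial_ku_\alpha]-C\,|g_{\alpha\alpha}\partial_ku_\alpha|\,|\nabla u^\circ|\Big)-CL\int|\nabla u^\circ|^2.\tag{3.1}$$

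**Proof.** If $(a,j)\in I_\beta\times J_\beta$ and $k\notin J_\beta$, then $\partial_ku_{aj}=\partial_ju_{ak}$, and $u_{ak}$ is an entry of $u^\circ$. Hence

$$|\partial_ku_\beta|\le|\nabla u^\circ|\qquad\text{for }k\notin J_\beta.\tag{3.2}$$

Write $\gamma_{aj}=(\partial g/\partial v_{aj})(u)\in C^1(\mathbb T^m)$. For $k\in J_\alpha$, the chain rule and (3.2) give

$$\nabla^2g[\partial_ku,\partial_ku]=g_{\alpha\alpha}[\partial_ku_\alpha,\partial_ku_\alpha]+2\sum_{\beta\ne\alpha}\ \sum_{(a,j)\in I_\beta\times J_\beta}\partial_k\gamma_{aj}\,\partial_ku_{aj}+O\big(L|\nabla u^\circ|^2\big).$$

In each mixed term, we integrate by parts twice:

$$\int\partial_k\gamma_{aj}\,\partial_ku_{aj}=\int\partial_k\gamma_{aj}\,\partial_ju_{ak}=\int\partial_j\gamma_{aj}\,\partial_ku_{ak}.$$

Here $|\partial_ku_{ak}|\le|\nabla u^\circ|$. Since $j\in J_\beta$, inequality (3.2) also gives

$$|\partial_j\gamma_{aj}|\le|g_{\beta\beta}\partial_ju_\beta|+CL|\nabla u^\circ|.$$

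Summation yields (3.1). ∎

For a $(1,1)$-block, wherever $0\le g_{\alpha\alpha}\le L$, Young's inequality gives

$$g_{\alpha\alpha}|\partial_ku_\alpha|^2-Cg_{\alpha\alpha}|\partial_ku_\alpha|\,|\nabla u^\circ|\ge-C^2L|\nabla u^\circ|^2.\tag{3.3}$$

**Theorem 3.3. (Exact extension of separately convex functions)** *Let $r=\min(n,m)$, and let $g\in C^2(\mathbb R^r)$ be separately convex with $|\nabla^2g|\le L$. Then, with $C=C(n,m)$, the function*

$$f(v)=g(v_{11},\dots,v_{rr})+CL\sum_{a\ne j}v_{aj}^2$$

*is quasiconvex on $\mathbb R^{nm}$.*

**Proof.** Take the diagonal entries as blocks, and collect any remaining rows or columns in an empty block. By (3.1) and (3.3), $D_g(u)\ge-CL\int|\nabla u^\circ|^2$. Since $D_{|v^\circ|^2}(u)=2\int|\nabla u^\circ|^2$, Lemma 3.1. applies. ∎

### b) Integrands with a prescribed trace.

We now use the three blocks $p=v_{11}$, $q=v_{22}$ and $b=(v_{aj})_{a,j\ge3}$. The corresponding block-diagonal matrix is written $d=(p,q,b)$. If $n=2$ or $m=2$, then $b$ is absent and all terms containing it are omitted.

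Let $\Pi b\in\mathbb R^{n+m-5}$ be the vector of the antidiagonal sums of $b$, and put $B_0=\ker\Pi$. Then $\dim B_0=(n-3)^+(m-3)^+=\kappa-1$.

The space $B_0$ contains no matrix of rank one. Indeed, $\Pi(a\otimes\xi)$ lists the coefficients of the product of the two polynomials with coefficient vectors $a$ and $\xi$.

Define the $\kappa$-dimensional convex set

$$S=\{(t-1,t,b)\mid 1\le t\le2,\ b\in B_0,\ |b|\le1\}\subset\operatorname{int}K.\tag{3.4}$$

We also fix two smooth functions of $d$:

- a cutoff $\chi$, equal to $1$ for $|d|\le2R$ and to $0$ for $|d|\ge3R$;
- a convex function $\Theta$ with bounded Hessian, with $\Theta=0$ for $|d|\le R$ and $\nabla^2\Theta\ge I$ for $|d|\ge2R$.

For $\Theta$, one may mollify a large multiple of $((|d|-3R/2)^+)^2$.

**Proposition 3.4.** *Let $\|w\|_{C^2(\mathbb R^{nm})}\le1$. There are a quasiconvex $f\in C^2(\mathbb R^{nm})$ with $|\nabla^2f|\le C$ and a $C^2$-function $A(t,b)$ such that $f=w$ on $S$ and*

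$$f(0,0,b)=A(0,b)=f(0)\qquad\text{for all }|b|\le1.\tag{3.5}$$

*Moreover, for $0\le t\le2$ and $b\in B_0$ with $|b|\le1$,*

$$f(t,t,b)=A(t,b),\qquad f(t-1,t,b)=f(t,t-1,b)=A(t,b)-\tfrac12A_t(t,b).\tag{3.6}$$

**Proof.**

**• Step 1. The function $A$.** Choose a smooth $\zeta$ with $\zeta=0$ on $(-\infty,\frac12]$ and $\zeta=1$ on $[1,\infty)$. Put

$$W(t,b)=\zeta(t)\,w(t-1,t,b),\qquad A(t,b)=-\Lambda_1e^{2t}-2\int_0^te^{2(t-\tau)}W(\tau,b)\,d\tau.$$

Then $A-\frac12A_t=W$. Thus both $A$ and $A_t$ are of class $C^2$, with norms bounded independently of $w$ for $|t|\le3R$. We fix $\Lambda_1$, independently of $w$, so large that $A_{ttt}\le0$ there. For $t\le\frac12$, the function $A$ does not depend on $b$.

**• Step 2. Extension in $p$ and $q$.** Define

$$G(p,q,b)=\begin{cases}A(q,b)-\frac12(q-p)A_t(q,b),&q\ge p,\\[2pt] A(p,b)-\frac12(p-q)A_t(p,b),&p\ge q.\end{cases}$$

The difference of the two expressions is

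$$A(q,b)-A(p,b)-\tfrac12(q-p)\big(A_t(p,b)+A_t(q,b)\big).$$

It vanishes on $\{p=q\}$ together with its first two $q$-derivatives. Hence $G\in C^2$. For $|d|\le3R$,

$$G_{pp}=-\tfrac12(p-q)^+A_{ttt}(p,b)\ge0,\qquad G_{qq}=-\tfrac12(q-p)^+A_{ttt}(q,b)\ge0.$$

Put $\theta=p^2+q^2$. The Hessian $G_{bb}$ vanishes unless $\max(p,q)>\frac12$. Consequently, $|G_{bb}|\le C_1\theta$ for $|d|\le3R$. With a constant $\Lambda_2$ still to be chosen, set

$$g=\chi\cdot\big(G+\Lambda_2\,\theta\,|\Pi b|^2\big).$$

**• Step 3. A weighted elliptic estimate.** Let $p,q,b,d$ now denote the components of the field $u$. Put $\nabla'=(\partial_3,\dots,\partial_m)$ and

$$E=\{s\mid |d(s)|<2R\},\qquad Z=\int_{\mathbb T^m\setminus E}|\nabla d|^2+\int|\nabla u^\circ|^2.$$

We claim that

$$\int_E\theta\,|\nabla'b|^2\le C_2\Big(\int_E\theta\,|\Pi\nabla'b|^2+Z\Big).\tag{3.7}$$

For a smooth periodic field $U=(U_{aj})_{a,j\ge3}$, let $\operatorname{curl}'U=(\partial_kU_{aj}-\partial_jU_{ak})_{a,j,k\ge3}$. Plancherel's theorem gives

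$$\int|\nabla'U|^2\le C\int\big(|\operatorname{curl}'U|^2+|\Pi\nabla'U|^2\big).\tag{3.8}$$

To see this, suppose that a complex matrix annihilates the symbol of the right-hand side at some $\xi'\ne0$. Its real and imaginary parts then have the form $a\otimes\xi'$ and lie in $B_0$, so they vanish. Homogeneity and compactness give (3.8).

Apply (3.8) to $U=\chi(d)\,p\,b$. On $E$, (3.2) gives $\nabla'U=p\nabla'b+O(|\nabla u^\circ|)$, and we have $\operatorname{curl}'b=0$. Outside $E$, we have $|\nabla'U|\le C|\nabla d|$. This proves (3.7) with $p^2$ in place of $\theta$. The field $U=\chi(d)\,q\,b$ gives the same with $q^2$, and we add the two inequalities.

**• Step 4. Quasiconvexity.** Fix $2\Lambda_2=(C_1+1)C_2$ and apply Lemma 3.2. to $g$.

The contribution of $\mathbb T^m\setminus E$ to the right-hand side of (3.1) is at least $-CZ$. On $E$ we have $g_{pp},g_{qq}\ge0$, so (3.3) handles the first two blocks. For the third block we have, on $E$,

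$$\sum_{k\ge3}g_{bb}[\partial_kb,\partial_kb]\ge2\Lambda_2\theta|\Pi\nabla'b|^2-C_1\theta|\nabla'b|^2,\qquad |g_{bb}|\le C\theta.$$

Since $\theta$ is bounded on $E$, Young's inequality bounds the remaining mixed term by $\theta|\nabla'b|^2+C|\nabla u^\circ|^2$. With (3.7), we obtain

$$D_g(u)\ge\int_E\Big(2\Lambda_2\theta|\Pi\nabla'b|^2-(C_1+1)\theta|\nabla'b|^2\Big)-CZ\ \ge\ -\Lambda_3Z,$$

where $\Lambda_3$ is independent of $u$ and $w$. On the other hand, $D_{\Theta+|v^\circ|^2}(u)\ge Z$. By Lemma 3.1., the function

$$f(v)=g(d)+\Lambda_3\big(\Theta(d)+|v^\circ|^2\big)\tag{3.9}$$

is quasiconvex. Its Hessian is bounded independently of $w$.

At all points occurring in (3.4)–(3.6), we have $\chi=1$, $\Theta=0$, $v^\circ=0$ and $\theta|\Pi b|^2=0$. Thus $f=G$ there, and the asserted identities follow from Steps 1 and 2. ∎

> 06) Differentiation along the heat flow is familiar from the Bellman function method, cf. [Petermichl/Volberg 02].

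## 4. The maximum condition for quasiconvex integrands.

### a) The special case $n=m=2$.

A polyconvex integrand on $\mathbb R^{2\times2}$ needs five scalar multipliers, belonging to the four entries and the determinant. A quasiconvex integrand may need an arbitrary function of one variable.

**Theorem 4.1. (Arbitrary multipliers for $n=m=2$)** *Assume (2.1), and let $w\in C^2[1,2]$. There is a quasiconvex $f\in C^2(\mathbb R^{2\times2})$ with bounded Hessian such that every multiplier $\psi$ satisfying (MP) obeys*

$$\psi\begin{pmatrix}t-1&0\\0&t\end{pmatrix}=w(t)+\mathrm{const},\qquad1\le t\le2.$$

After extending $w$ and multiplying by a constant, this is a special case of the next theorem.

### b) The main theorems in the general case.

Let $K$ be a convex body with $0\in\operatorname{int}K$, and let $\kappa=1+(n-3)^+(m-3)^+$.

**Theorem 4.2. (Multipliers are arbitrary functions of $\kappa$ variables)** *Let $n,m\ge2$. There is a $\kappa$-dimensional compact convex set $S\subset\operatorname{int}K$ with the following property. For every $w$ with $\|w\|_{C^2(\mathbb R^{nm})}\le c$, there exists $f\in\mathcal Q$ such that every multiplier $\psi$ satisfies*

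$$\min_{a\in\mathbb R}\int_S|\psi-w-a|\,d\mathcal H^\kappa\le C\,\delta(f,\psi).\tag{4.1}$$

*In particular, (MP) implies that $\psi-w$ is constant on $S$.*

**Theorem 4.3. (The number of multipliers)** *Let $n,m\ge2$ and $N,k\ge1$.*

*1) Every family $\Psi$ of multipliers with $\operatorname{vc}(\Psi)\le N$ satisfies $\delta(\Psi)\ge c\,N^{-2/\kappa}$.*

*2) The family $\Psi_k$ of all multipliers that are polynomials of degree at most $k$ satisfies*

$$c\,k^{-2}\le\delta(\Psi_k)\le C\,k^{-2}.$$

*3) For $0<\varepsilon\le1$, let $N(\varepsilon)$ be the least dimension of a linear space containing a family of multipliers with defect at most $\varepsilon$. Then*

$$c\,\varepsilon^{-\kappa/2}\le N(\varepsilon)\le C\,\varepsilon^{-nm/2}.$$

Superpositions of the members of a tame family may have infinite VC dimension, so Theorem 4.3. does not apply to them. The next theorem covers this case.

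**Theorem 4.4. (No tame family generates quasiconvexity)** *Let $n,m\ge3$. Let $\Psi$ be a nonempty tame family of rank-one convex functions on $K$, for instance of restrictions of quasiconvex functions. Then there are a finitely supported probability measure $\nu$ on $\operatorname{int}K$ with barycenter $0$ and a function $f\in\mathcal Q\cap C^\infty$ such that*

$$\int\psi\,d\nu\ge\psi(0)\quad\text{for all }\psi\in\Psi\text{ and all polyconvex }\psi,\tag{4.2}$$

*whereas $\int f\,d\nu<f(0)$. In particular, $\nu$ is not a gradient Young measure.*

*Moreover, let $\psi:K\to\mathbb R$ be obtained from the functions in (4.2) by repeated nonnegative combinations, integrals against positive measures, suprema, pointwise limits and compositions with convex functions nondecreasing in each argument. Then*

$$\delta(f,\psi)\ge f(0)-\int f\,d\nu>0.$$

### c) Proof of Theorem 4.2.

*Sketch of the proof.* We find laminates that charge $S$ and give equality in Jensen's inequality for all integrands from Proposition 3.4. A multiplier lying below such an integrand must then touch it along $S$.

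**• Step 1. The laminates.**$^{07)}$ Fix $b\in B_0$ with $|b|\le1$, and let $\tau=2/l$ with $l\in\mathbb N$. For $t=0,\tau,\dots,2-\tau$, perform two splittings:

- split $(t,t,b)$ into $(t-1,t,b)$ and $(t+\tau,t,b)$;
- split $(t+\tau,t,b)$ into $(t+\tau,t-1,b)$ and $(t+\tau,t+\tau,b)$.

Both have rank one, with weights $\tau/(1+\tau)$ and $1/(1+\tau)$. Starting from $\delta_{(0,0,b)}$ and letting $l\to\infty$, we obtain

$$\sigma_b=\int_0^2e^{-2t}\big(\delta_{(t-1,t,b)}+\delta_{(t,t-1,b)}\big)\,dt+e^{-4}\delta_{(2,2,b)}.$$

Let $\lambda_b$ be the distribution of $(0,0,(\pm b_{aj}))$ with independent symmetric signs. Splitting one entry after another shows that $\lambda_b$ is a laminate of finite order with barycenter $0$. It has mass at least $2^{-nm}$ at $(0,0,b)$. Therefore Lemma 2.3. applies to

$$\nu_b=\lambda_b+2^{-nm}\big(\sigma_b-\delta_{(0,0,b)}\big).$$

**• Step 2. Equality in Jensen's inequality.** For $c$ small enough, Proposition 3.4. and multiplication by a constant give $f\in\mathcal Q$ with $f=w$ on $S$ and with (3.5), (3.6). By (3.6),

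$$\int f\,d\sigma_b=\int_0^2e^{-2t}(2A-A_t)(t,b)\,dt+e^{-4}A(2,b)=A(0,b).$$

Together with (3.5), this yields

$$\int f\,d\nu_b=f(0).\tag{4.3}$$

**• Step 3. Conclusion.** Let $\psi$ be a multiplier. Put $\delta=\delta(f,\psi)$ and $a=\psi(0)-f(0)+\delta$. The function $f+a-\psi$ is nonnegative on $K$. By (4.3) and Lemma 2.3., its integral against $\nu_b$ is at most $\delta$. Hence

$$2^{-nm}e^{-4}\int_1^2|w+a-\psi|(t-1,t,b)\,dt\le\delta.$$

Integration over $b$ proves (4.1). ∎

### d) Proof of Theorem 4.3.

**• Step 1. The lower bound.**$^{08)}$ Let $M=64N$. Choose $h$ with $cM^{-1/\kappa}\le h\le1$ and points $v_1,\dots,v_M$ at mutual distance at least $h$ such that $v_\alpha+D\subset S$. Here $D$ is the centered $\kappa$-dimensional disc of radius $h/4$ parallel to $S$.

Fix a smooth $\rho$ with $\rho=1$ for $|v|\le\frac14$ and $\rho=0$ for $|v|\ge\frac12$. For $\sigma\in\{\pm1\}^M$, put

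$$w_\sigma(v)=c_0h^2\sum_\alpha\sigma_\alpha\,\rho\big((v-v_\alpha)/h\big).$$

For a small constant $c_0$, Theorem 4.2. applies to all $w_\sigma$.

Suppose that $\delta(\Psi)<\eta h^2$. Then, for every $\sigma$, there are $\psi_\sigma\in\Psi$ and $a_\sigma\in\mathbb R$ with

$$\int_S|\psi_\sigma-a_\sigma-w_\sigma|\,d\mathcal H^\kappa\le C\eta h^2.$$

For $z\in D$, let $E(\sigma,z)$ count the indices $\alpha$ for which exactly one of the statements "$\psi_\sigma(v_\alpha+z)>a_\sigma$" and "$\sigma_\alpha=1$" holds. At each such point $v_\alpha+z$, the integrand is at least $c_0h^2$. Hence the mean of $E(\sigma,\cdot)$ over $D$ is at most $C\eta h^{-\kappa}\le C'\eta M$.

Take $\eta=1/(8C')$. For some $z$, the mean of $E(\cdot,z)$ over $\sigma$ is then at most $M/8$. Thus $E(\sigma,z)\le M/4$ for at least half of all $\sigma$.

By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most the fraction $e^{-M/8}$ of $\{\pm1\}^M$. Sauer's lemma for the points $v_\alpha+z$ now gives

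$$\tfrac12\le(eM/N)^Ne^{-M/8}=(64\,e^{-7})^N,$$

which is false. Therefore $\delta(\Psi)\ge\eta h^2$, and 1) is proved.

Only the restrictions of the multipliers to $S$ were used. For $\Psi_k$, these lie in a space of dimension at most $(k+1)^\kappa$. This gives the lower bound in 2).

**• Step 2. The upper bound.**$^{09)}$ Let $T_{2j+1}$ be the Chebyshev polynomial, $j\ge1$, and put

$$P_j(t)=c_j\big(T_{2j+1}(t/(4R))/t\big)^4,\qquad\int_{-4R}^{4R}P_j\,dt=1.$$

This is an even nonnegative polynomial of degree $8j$. For $|\tau|\le1$ we have $|T_{2j+1}(\tau)|=|\sin((2j+1)\arcsin\tau)|$. This is at most $\min(1,Cj|\tau|)$, and it is at least $cj|\tau|$ for $|\tau|\le c/j$. Hence $c_j\le Cj^{-3}$ and

$$\int_{-4R}^{4R}t^2P_j(t)\,dt\le Cj^{-2}.\tag{4.4}$$

Let $f\in\mathcal Q$. After subtracting an affine function, we may assume $f(0)=0$ and $\nabla f(0)=0$. Let $\chi$ be a cutoff on $\mathbb R^{nm}$ with the same radii as before. Put $P(z)=\prod_{a,i}P_j(z_{ai})$ and

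$$\psi_0(v)=\int_{[-4R,4R]^{nm}}(\chi f)(v-z)\,P(z)\,dz.$$

For $v\in K$, this equals $\int(\chi f)(z)P(v-z)\,dz$, a polynomial of degree at most $8jnm$. Taylor's formula, the evenness of $P$ and (4.4) give $|\psi_0-f|\le Cj^{-2}$ on $K$.

Split the defining integral at $|z|=R$. On $K$, the inner part agrees with the quasiconvex function $\int_{|z|\le R}f(v-z)P(z)\,dz$. By (4.4), the outer part has Hessian at most $Cj^{-2}$ on $\mathbb R^{nm}$.

Consequently, $\psi=\psi_0+Cj^{-2}|v|^2$ agrees on $K$ with a quasiconvex function. It is thus a polynomial multiplier with $\delta(f,\psi)\le Cj^{-2}$. For $k<8nm$, affine multipliers give a defect of at most $R^2/2$. This proves 2).

Assertion 3) follows from 1) and 2), since $\Psi_k$ lies in a space of dimension at most $(k+1)^{nm}$. ∎

### e) Proof of Theorem 4.4.

*Sketch of the proof.* We perturb a laminate at $M$ places with signs $\pm1$. For suitable signs, the perturbations nearly cancel on every member of $\Psi$, and a small admixture of a second laminate absorbs the remainder. One quasiconvex function, however, responds to all $M$ perturbations with the same sign.

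In this proof, $(p,q,r)$ denotes the matrix with these first three diagonal entries and zeros elsewhere. Rank-one convex functions are separately convex in $(p,q,r)$, and minors are separately affine. By (2.1), the cube $[-2,2]^3$ lies in $\operatorname{int}K$.

**• Step 1. The measures.** Let $M$ be large, $h=1/(4M)$, and $t_j=jh$ for $1\le j\le4M$. Define

$$\nu_j=\tfrac18\big(\delta_{(1,t_j,t_j)}+\delta_{(-1,t_j,t_j)}\big)+\tfrac14\big(\delta_{(0,t_j,-t_j)}+\delta_{(0,-t_j,t_j)}+\delta_{(0,-t_j,-t_j)}\big).$$

Let $\mu$ be the uniform distribution on the vertices of $[-2,2]^3$. All these measures arise from $\delta_0$ by splittings along the three coordinate axes.

For $1\le\alpha\le M$, define the signed measure

$$\xi_\alpha=\sum_{i=0}^3(-1)^i\binom3i\big(\delta_{(1,t_{4\alpha-i},t_{4\alpha-i})}-\delta_{(-1,t_{4\alpha-i},t_{4\alpha-i})}\big).$$

A separately affine function is a quadratic polynomial in $t$ along $(\pm1,t,t)$. Hence $\xi_\alpha$, which consists of third differences, annihilates it.

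**• Step 2. A bound for separately convex functions.** Let $\psi$ be separately convex on $[-2,2]^3$, and put $\Delta_\psi=\int\psi\,d\mu-\psi(0)\ge0$. Let $B$ be the separately affine function that interpolates $\psi$ at the vertices.

The function $\phi=B-\psi$ is nonnegative and separately concave, with $\phi(0)=\Delta_\psi$. A nonnegative concave function on $[-2,2]$ is bounded by twice its value at $0$. Applying this in each variable gives $0\le\phi\le8\Delta_\psi$.

By concavity, $\phi$ is then Lipschitz in each variable on $[-1,1]^3$, with constant $8\Delta_\psi$. Therefore

$$\Big|\int\psi\,d\xi_\alpha\Big|=\Big|\int\phi\,d\xi_\alpha\Big|\le128\,h\,\Delta_\psi.\tag{4.5}$$

**• Step 3. Choice of the signs.** All $\xi_\alpha$ have the same eight coefficients. By tameness and Sauer's lemma, there is an $N$ independent of $M$ such that the number of sets

$$\mathcal A=\Big\{\alpha\ \Big|\ \int\psi\,d\xi_\alpha>t\Big\},\qquad\psi\in\Psi,\ t\in\mathbb R,$$

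is at most $(eM)^N$. The full index set is among them.

For independent symmetric signs, Hoeffding's inequality bounds the probability of $|\sum_{\alpha\in\mathcal A}\sigma_\alpha|>M^{3/4}$ by $2e^{-\sqrt M/2}$. For large $M$, we can therefore fix signs with $|\sum_{\alpha\in\mathcal A}\sigma_\alpha|\le M^{3/4}$ for all these sets.

Any $y\in[-U,U]$ can be written as $y=-U+\int_{-U}^U\mathbf 1_{\{y>t\}}\,dt$. Using this with $U=128\,h\Delta_\psi$ and (4.5), we get

$$\Big|\sum_\alpha\sigma_\alpha\int\psi\,d\xi_\alpha\Big|\le384\,h\,M^{3/4}\Delta_\psi\qquad\forall\,\psi\in\Psi.\tag{4.6}$$

**• Step 4. The measure $\nu$.** Put $\eta=4hM^{-1/4}$ and

$$\nu=(1-\eta)\Big(\frac1{4M}\sum_j\nu_j+\frac1{96M}\sum_\alpha\sigma_\alpha\xi_\alpha\Big)+\eta\,\mu.$$

The first sum puts mass $1/(32M)$ at each point $(\pm1,t_j,t_j)$, and the second changes it by at most $3/(96M)$. Hence $\nu$ is a probability measure.

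All minors have mean zero with respect to $\nu$, so (4.2) holds for polyconvex functions. For $\psi\in\Psi$, (4.6) gives

$$\int\psi\,d\nu-\psi(0)\ge-(1-\eta)\,\eta\,\Delta_\psi+\eta\,\Delta_\psi\ge0.$$

**• Step 5. A separating function.** Fix $\rho\in C_0^\infty((-\frac12,\frac12)^2)$ with $\rho(0)=1$. Put $\epsilon_{4\alpha-i}=-(-1)^i\sigma_\alpha$ for $0\le i\le3$, and

$$w(q,r)=h\sum_j\epsilon_j\,\rho\Big(\frac{q-t_j}h,\frac{r-t_j}h\Big),$$

$$g(p,q,r)=p\,w(q,r)+\Lambda|p|\Big(\sqrt{(q-r)^2+h^2}-h\Big).$$

The function $g$ is convex in $p$. The second derivatives of $w$ are bounded by $C/h$ and vanish for $|q-r|\ge h$. The square root is convex, and for $|q-r|\le h$ its second derivatives in $q$ and in $r$ are at least $1/(3h)$. Thus $g$ is separately convex for some $\Lambda$ independent of $M$.

Direct evaluation gives

$$g(0)=0,\qquad\int g\,d\nu_j=0,\qquad\sigma_\alpha\int g\,d\xi_\alpha=-16h,\qquad\int g\,d\mu\le8\Lambda.$$

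Hence, for large $M$,

$$\int g\,d\nu\le h\Big(-\frac{1-\eta}6+32\Lambda M^{-1/4}\Big)<0=g(0).$$

**• Step 6. Conclusion.** A sufficiently fine mollification $\tilde g$ of $g$ is separately convex and satisfies $\int\tilde g\,d\nu<\tilde g(0)$. Take $\chi$ and $\Theta$ as in Section 3, now on $\mathbb R^3$. For large $\Lambda'$, the function $\chi\tilde g+\Lambda'\Theta$ is separately convex, has bounded Hessian, and equals $\tilde g$ on $[-2,2]^3$. Theorem 3.3. and multiplication by a positive constant give the required $f$.

Since $\nu$ has finite support, the inequality $\int\psi\,d\nu\ge\psi(0)$ is preserved by all the operations listed in the theorem. For any function satisfying it,

$$\delta(f,\psi)\ge\int\big(\psi-\psi(0)-f+f(0)\big)\,d\nu\ge f(0)-\int f\,d\nu.\qquad∎$$

### f) Remarks and generalizations.

**Remark 4.5. (Nonexistence of a lift)** Suppose that a continuous map $\Phi:\mathbb R^{nm}\to\mathbb R^N$ with quasiconvex components represented every $f\in\mathcal Q$ on $K$ as $g\circ\Phi$. Here $g:\mathbb R^N\to\mathbb R$ is convex and nondecreasing in those components that are not minors. For $y\in\partial g(\Phi(0))$, the function $y\cdot\Phi$ would be a multiplier satisfying (MP). This contradicts Theorem 4.3., 1) for all $n,m\ge2$.

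**Remark 4.6. (Stability)** The lower bounds in Theorem 4.3. remain valid for smooth, strongly quasiconvex integrands, for which $x^*=0$ is the unique minimizer. Indeed, let $f_\eta$ be a mollification of $f\in\mathcal Q$ at scale $\eta$. Then $(1-2\eta)f_\eta+\eta|v|^2$ is such an integrand in $\mathcal Q$, and its defects differ from those of $f$ by $o(1)$, uniformly in $\psi$.

**Remark 4.7. (What remains open)** We have not determined the exact exponent of $N(\varepsilon)$. Theorem 4.4. is not proved for $\min(n,m)=2$. Theorems 4.2. and 4.3. do include that case.

> 07) These are staircase laminates, cf. [Conti/Faraco/Maggi 05]. Continuous staircases paired with extremal separately convex functions occur in [Boros/Székelyhidi/Volberg 13].
> 08) The counting argument is of the type used in [Maiorov/Ratsaby 99].
> 09) This is Jackson's kernel method. The approximation of quasiconvex functions by quasiconvex polynomials is due to [Heinz 08].

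## 5. Application to elastic image registration.

### a) The problem.

Let $n=m=2$, let $I_0,I_1:\mathbb R^2\to[0,1]$ be continuous greyscale images, and let $K$ satisfy (2.1). As in Section 5 of [Wagner 13], but with a general regularizer $r$, consider

$$(\mathrm R)\qquad\int_\Omega\big(I_1(s-x(s))-I_0(s)\big)^2ds+\int_\Omega r(Jx(s))\,ds\longrightarrow\inf!$$

over $x\in W_0^{1,\infty}(\Omega,\mathbb R^2)$ with $Jx\in K$ a.e. The data term does not depend on the control. Hence the maximum condition at $x^*=0$ is (MP) for $r$.

### b) A regularizer without an explicit multiplier.

The obstruction persists for energies that depend only on the linearized strain. The regularizer below is necessarily not minimal at zero strain, since otherwise $\psi=0$ would satisfy (MP).

**Proposition 5.1.** *There is a quasiconvex $r\in C^2(\mathbb R^{2\times2})$ with bounded Hessian, depending only on $v+v^{T}$, with the following properties. For $I_0=I_1$, the function $x^*=0$ is a global minimizer of (R). No multiplier satisfying (MP) for $r$ is real analytic on $\operatorname{int}K$ or definable in an o-minimal structure.*

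**Proof.** Let $w(t)=e^{-1/(t-3/2)^2}\sin(1/(t-\frac32))$ with $w(\frac32)=0$, and take $f$ from Theorem 4.1. By (3.9),

$$f(v)=\gamma(v_{11},v_{22})+\Lambda(v_{12}^2+v_{21}^2)$$

for some function $\gamma$ and some $\Lambda>0$. Put

$$r(v)=f(v)-2\Lambda\det v=\gamma(v_{11},v_{22})+\Lambda\big((v_{12}+v_{21})^2-2v_{11}v_{22}\big).$$

This function is quasiconvex and depends only on $v+v^T$. For $I_0=I_1$, the function $x^*=0$ minimizes both integrals in (R).

If a multiplier $\psi$ satisfies (MP) for $r$, then the multiplier $\psi+2\Lambda\det$ satisfies (MP) for $f$. By Theorem 4.1., it equals $w+\mathrm{const}$ along $S$. The isolated zeros of $w$ accumulate at the interior point $t=\frac32$, so $w$ is neither analytic nor definable. The same therefore holds for $\psi$. ∎

## References.

[Alibert/Dacorogna 92] J.-J. Alibert, B. Dacorogna: An example of a quasiconvex function that is not polyconvex in two dimensions. Arch. Rational Mech. Anal. 117 (1992), 155–166.

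[Boros/Székelyhidi/Volberg 13] N. Boros, L. Székelyhidi Jr., A. Volberg: Laminates meet Burkholder functions. J. Math. Pures Appl. 100 (2013), 687–700.

[Conti/Faraco/Maggi 05] S. Conti, D. Faraco, F. Maggi: A new approach to counterexamples to $L^1$ estimates. Arch. Rational Mech. Anal. 175 (2005), 287–300.

[Dacorogna 08] B. Dacorogna: Direct Methods in the Calculus of Variations. 2nd ed., Springer 2008.

[van den Dries 98] L. van den Dries: Tame Topology and O-minimal Structures. Cambridge University Press 1998.

[van den Dries/Macintyre/Marker 94] L. van den Dries, A. Macintyre, D. Marker: The elementary theory of restricted analytic fields with exponentiation. Ann. of Math. 140 (1994), 183–205.

[Dudley 78] R. M. Dudley: Central limit theorems for empirical measures. Ann. Probab. 6 (1978), 899–929.

[Guerra 19] A. Guerra: Extremal rank-one convex integrands and a conjecture of Šverák. Calc. Var. Partial Differential Equations 58 (2019).

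[Heinz 08] S. Heinz: Quasiconvex functions can be approximated by quasiconvex polynomials. ESAIM Control Optim. Calc. Var. 14 (2008), 795–801.

[Kinderlehrer/Pedregal 91] D. Kinderlehrer, P. Pedregal: Characterizations of Young measures generated by gradients. Arch. Rational Mech. Anal. 115 (1991), 329–365.

[Kristensen 99] J. Kristensen: On the non-locality of quasiconvexity. Ann. Inst. H. Poincaré Anal. Non Linéaire 16 (1999), 1–13.

[Lee/Müller/Müller 11] J. Lee, P. F. X. Müller, S. Müller: Compensated compactness, separately convex functions and interpolatory estimates between Riesz transforms and Haar projections. Comm. Partial Differential Equations 36 (2011), 547–601.

[Maiorov/Ratsaby 99] V. Maiorov, J. Ratsaby: On the degree of approximation by manifolds of finite pseudo-dimension. Constr. Approx. 15 (1999), 291–300.

[Müller 99] S. Müller: Rank-one convexity implies quasiconvexity on diagonal matrices. Internat. Math. Res. Notices 1999, no. 20, 1087–1095.

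[Müller/Šverák 03] S. Müller, V. Šverák: Convex integration for Lipschitz mappings and counterexamples to regularity. Ann. of Math. 157 (2003), 715–742.

[Petermichl/Volberg 02] S. Petermichl, A. Volberg: Heating of the Ahlfors-Beurling operator. Duke Math. J. 112 (2002), 281–305.

[Roubíček 95] T. Roubíček: Relaxation of vectorial variational problems. Math. Bohem. 120 (1995), 411–430.

[Sauer 72] N. Sauer: On the density of families of sets. J. Combin. Theory Ser. A 13 (1972), 145–147.

[Šverák 92] V. Šverák: New examples of quasiconvex functions. Arch. Rational Mech. Anal. 119 (1992), 293–300.

[Wagner 13] M. Wagner: Pontryagin's principle for Dieudonné-Rashevsky type problems with polyconvex integrands. Preprint, Universität Leipzig 2013.

[Zelikin 16] M. I. Zelikin: Analogue of Pontryagin's maximum principle for multiple integrals minimization problems. arXiv:1610.08353.
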